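# A short proof of the Pinsker bound for non-Gaussian regression models in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the efficiency theorem of Pchelintsev, Pergamenshchikov and Povzun for nonparametric regression with small Lévy noise. The sharp lower bound follows from one Gaussian prior, one Gaussian integral, and the inequalities of Markov and Jensen. The prior need not concentrate on the ellipse: any fixed positive mass is enough. The proof is non-asymptotic and treats all growth rates of the ellipse coefficients in the same way. In particular, the additional condition on the coefficients in the original theorem can be dropped.

**Keywords** Pinsker constant · Minimax lower bound · Lévy noise · Gaussian prior · Laplace transform

## 1 Introduction

### 1.1 Problem

Suppose that a function $S\in\mathcal L_2[0,1]$ is to be recovered from a trajectory of
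$$
\mathrm dy_t=S(t)\,\mathrm dt+\varepsilon\,\mathrm d\xi_t,\qquad 0\le t\le1, \tag{1}
$$
where $y_0=0$, $\varepsilon>0$, and $\xi$ is the Lévy process described in Sect. 2. Fix an orthonormal basis $(\varphi_j)_{j\ge1}$ and write $\theta_j=(S,\varphi_j)$. The function $S$ is known to lie in the ellipse
$$
\Theta=\Big\{S\in\mathcal L_2[0,1]:\ \sum_{j\ge1}a_j\theta_j^2\le\mathbf r\Big\},\qquad a_j\ge0,\quad \mathbf r>0. \tag{2}
$$
Let $\Xi_\varepsilon$ be the set of all $\sigma\{y_t,\ 0\le t\le1\}$-measurable estimators with values in $\mathcal L_2[0,1]$. The quadratic risk and the minimax risk are
$$
\mathcal R(\widetilde S,S)=\mathbf E_S\|\widetilde S-S\|^2
\quad\text{and}\quad
\mathcal R^*_\varepsilon=\inf_{\widetilde S\in\Xi_\varepsilon}\sup_{S\in\Theta}\mathcal R(\widetilde S,S). \tag{3}
$$
We seek the exact asymptotics of $\mathcal R^*_\varepsilon$ as $\varepsilon\to0$, and an estimator that attains them.

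### 1.2 Motivations

For Brownian noise the answer is the theorem of Pinsker (1980): the best linear estimator is asymptotically minimax. Pchelintsev et al. (2022) proved this for the model (1) under two conditions on the coefficients, called $\mathbf A_1)$ and $\mathbf A_2)$.

The difficulty lies in the lower bound. The natural prior is Gaussian, but it is not carried by $\Theta$. The standard remedy is to shrink it and show that the complement of $\Theta$ contributes a negligible part of the Bayes risk. For power coefficients this is done with an exponential tail bound and a moment estimate of the remainder (Tsybakov 2009, Chap. 3). Allard (2025) tracks the error terms in the classical argument. The van Trees method (Belitser and Levit 1995) also needs a prior carried by $\Theta$ up to a negligible mass.

For rapidly growing coefficients, however, a few terms dominate the random sum $\sum a_j\theta_j^2$, and the sum does not concentrate. Pinsker's general proof therefore divides the coordinates into three blocks, each with its own prior and its own asymptotic analysis (see also Johnstone 2019, Chap. 5). Pchelintsev et al. (2022) follow this plan with uniform, truncated Gaussian and two-point priors. They use $\mathbf A_2)$ to make the middle block concentrate.

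### 1.3 Main contributions

We bound the Laplace transform of the loss instead of its mean. Under a Gaussian prior this is a single Gaussian integral. It shows that the loss of any estimator is exponentially unlikely to fall much below the Bayes risk. The loss is therefore still large after conditioning on any event of fixed positive probability, and Markov's inequality shows that $\{S\in\Theta\}$ is such an event.

Thus no blocks, concentration of the prior, or estimate of the risk outside $\Theta$ are needed. Nor do we use the van Trees inequality or a minimax theorem. The whole lower bound is in Sects. 6, 7 and 8.1.

Several ingredients are classical. The weights and the upper bound are due to Kuks and Olman (1971) and Pinsker (1980), and the use of a shrunken Gaussian prior is Pinsker's. The closest earlier idea that we know is in Tsybakov (1997), who treats non-quadratic losses and shows that the minimax $\mathcal L_2$ error is asymptotically degenerate. Bayes risks have been bounded through exponential moments and small-ball probabilities by Zhang (2006), Chen et al. (2016), and Xu and Raginsky (2017). Juditsky and Nemirovski (2018) derive non-asymptotic bounds from Gaussian priors that are not carried by the parameter set. Our contribution is to use the Laplace transform to remove the need for concentration of the prior while keeping the sharp constant.

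### 1.4 Organization of the paper

Sections 2 and 3 contain the assumptions and the estimator. The theorems are stated in Sect. 4 and illustrated in Sect. 5. The prior is defined in Sect. 6, its two properties are established in Sect. 7, and the theorems are deduced in Sect. 8. An elementary lemma on the weights is checked in the Appendix.

## 2 Main conditions

As in Pchelintsev et al. (2022), the noise is
$$
\xi_t=W_t+z_t,\qquad z_t=\int_0^t\!\int_{0<|x|\le\varrho}x\,\big(J(\mathrm ds\,\mathrm dx)-\mathrm ds\,\Pi(\mathrm dx)\big). \tag{4}
$$
Here $W$ is a standard Brownian motion, $J$ is a Poisson jump measure with Lévy measure $\Pi$, $\int x^2\,\Pi(\mathrm dx)<\infty$, and $\varrho=\varrho_\varepsilon\to0$ as $\varepsilon\to0$.

We use two standard facts. The Brownian part $W$ and the jump part $z$ of a Lévy process are independent (Sato 1999, Theorem 19.2). For $f\in\mathcal L_2[0,1]$, the integral $\int_0^1f\,\mathrm d\xi$ has mean zero and variance $\sigma_\varepsilon^2\|f\|^2$, where
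$$
\sigma_\varepsilon^2=1+\int_{0<|x|\le\varrho}x^2\,\Pi(\mathrm dx)\to1 \tag{5}
$$
by dominated convergence.

Our only assumption on the ellipse is the following.

$\mathbf A_1)$ *The coefficients satisfy $0\le a_1\le a_2\le\cdots$ and $a_j\to\infty$.*

**Remark 1** Put $N_h=\max\{j:a_j\le h\}$. Condition $\mathbf A_2)$ of Pchelintsev et al. (2022) requires that, for all sufficiently small $b>0$,
$$
\sum_{N_{bh}<j\le N_h}\Big(1-\sqrt{a_j/a_{N_h}}\Big)\to\infty\quad\text{as }h\to\infty.
$$
It is not used below.

## 3 Estimation procedures

Let $\mu=\mu_\varepsilon>0$ solve the equation
$$
F(\mu)=\varepsilon^{-2}\mathbf r,\qquad\text{where}\quad F(x)=\sum_{j\ge1}\sqrt{a_j}\,\big(x-\sqrt{a_j}\big)_+ . \tag{6}
$$
Define
$$
\gamma_j=\Big(1-\frac{\sqrt{a_j}}{\mu}\Big)_+,\qquad d=d_\varepsilon=\sum_{j\ge1}\gamma_j,\qquad \mathbf D_{*,\varepsilon}=\varepsilon^2d. \tag{7}
$$
The weights vanish for $j>n_*=\max\{j:\sqrt{a_j}\le\mu\}$. Pinsker's estimator is
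$$
\widehat S=\sum_{j=1}^{n_*}\gamma_j\widehat\theta_j\varphi_j,\qquad \widehat\theta_j=\int_0^1\varphi_j(t)\,\mathrm dy_t. \tag{8}
$$

**Lemma 1** *Under $\mathbf A_1)$, equation (6) has exactly one solution. Moreover,*
$$
\mathbf r=\varepsilon^2\mu^2\sum_{j=1}^{n_*}\gamma_j(1-\gamma_j)
\qquad\text{and}\qquad
\lim_{\varepsilon\to0}d_\varepsilon=\infty. \tag{9}
$$

**Remark 2** These are the quantities defined in formulas (14)–(16) and (19) of Pchelintsev et al. (2022). Indeed, $n_*$ is the largest $l$ for which
$$
F(\sqrt{a_l})=\sqrt{a_l}\sum_{j\le l}\sqrt{a_j}-\sum_{j\le l}a_j\le\varepsilon^{-2}\mathbf r,
$$
and (6) and (7) give
$$
\mu=\frac{\varepsilon^{-2}\mathbf r+\sum_{j\le n_*}a_j}{\sum_{j\le n_*}\sqrt{a_j}},
\qquad
\mathbf D_{*,\varepsilon}=n_*\varepsilon^2-\frac{\varepsilon^2\big(\sum_{j\le n_*}\sqrt{a_j}\big)^2}{\varepsilon^{-2}\mathbf r+\sum_{j\le n_*}a_j}.
$$

## 4 Main results

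The next three statements contain Theorems 1–3 of Pchelintsev et al. (2022). We begin with the lower bound.

**Theorem 1** *Let $\mathbf A_1)$ hold. For all $\varepsilon>0$ and $0<\delta<1$,*
$$
\frac{\mathcal R^*_\varepsilon}{\mathbf D_{*,\varepsilon}}\ \ge\ 1-\delta-2\sqrt{\frac{|\ln\delta|}{d_\varepsilon}}. \tag{10}
$$
*Consequently,*
$$
\liminf_{\varepsilon\to0}\frac{\inf_{\widetilde S\in\Xi_\varepsilon}\sup_{S\in\Theta}\mathcal R(\widetilde S,S)}{\mathbf D_{*,\varepsilon}}\ge1. \tag{11}
$$

The estimator (8) gives the matching upper bound.

**Theorem 2** *Let $\mathbf A_1)$ hold. For all $\varepsilon>0$,*
$$
\sup_{S\in\Theta}\mathcal R(\widehat S,S)\le\sigma_\varepsilon^2\,\mathbf D_{*,\varepsilon}.
$$

Since $\sigma_\varepsilon\to1$ and $\mathcal R^*_\varepsilon\le\sup_{S\in\Theta}\mathcal R(\widehat S,S)$, the two bounds yield efficiency.

**Theorem 3** *Let $\mathbf A_1)$ hold. Then*
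$$
\lim_{\varepsilon\to0}\frac{\sup_{S\in\Theta}\mathcal R(\widehat S,S)}{\mathbf D_{*,\varepsilon}}=1
\qquad\text{and}\qquad
\lim_{\varepsilon\to0}\frac{\mathcal R^*_\varepsilon}{\sup_{S\in\Theta}\mathcal R(\widehat S,S)}=1.
$$

**Remark 3** Pchelintsev et al. (2022, Remark 10 and Sect. 10) state that efficiency is lost when $\mathbf A_2)$ fails, for instance when $a_j=e^j$. Theorem 3 shows that it is not. What fails in that case is the concentration step in their proof. For Brownian noise, the statement under $\mathbf A_1)$ alone is Pinsker's theorem in its usual form (Johnstone 2019, Theorem 5.3).

**Remark 4** The proof of Theorem 1 uses nothing about $z$ except its independence of $W$. In particular, the lower bound requires neither small jumps nor moment conditions.

## 5 Examples

For the two usual families of coefficients the minimax risk has explicit asymptotics.

**Theorem 4** *(i) If $a_j=\mathbf a_*j^\alpha$ with $\mathbf a_*,\alpha>0$, then*
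$$
\lim_{\varepsilon\to0}\varepsilon^{-\frac{2\alpha}{\alpha+1}}\mathcal R^*_\varepsilon
=\Big(\frac{(\alpha+1)\mathbf r}{\mathbf a_*}\Big)^{\frac1{\alpha+1}}\Big(\frac{\alpha}{\alpha+2}\Big)^{\frac\alpha{\alpha+1}}.
$$
*(ii) If $a_j=e^{2\kappa j^\alpha}$ with $\kappa,\alpha>0$, then*
$$
\lim_{\varepsilon\to0}\varepsilon^{-2}|\ln\varepsilon|^{-1/\alpha}\,\mathcal R^*_\varepsilon=\kappa^{-1/\alpha}.
$$

**Remark 5** These are the constants in Theorems 4 and 5 of Pchelintsev et al. (2022), where (ii) is restricted to $\alpha<1$. For $\alpha\ge1$ the difference $N_h-N_{bh}$ is bounded in $h$, so $\mathbf A_2)$ fails.

## 6 Prior distribution

Fix $\varepsilon>0$ and $0<\delta<1$. For $1\le j\le n_*$ put
$$
c_j=(1-\delta)\gamma_j\qquad\text{and}\qquad s_j=\frac{\varepsilon^2c_j}{1-c_j}. \tag{12}
$$
Since $0\le c_j<1$, the number $s_j$ is finite even when $a_j=0$. Let $\zeta_j\sim\mathcal N(0,s_j)$ be independent of each other and of $(W,z)$, with zero variance allowed. Set
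$$
S_\zeta=\sum_{j=1}^{n_*}\zeta_j\varphi_j\qquad\text{and}\qquad B=\{S_\zeta\in\Theta\}.
$$
Let $y$ be given by (1) with $S=S_\zeta$. The symbols $\mathbf P$ and $\mathbf E$ refer to the joint law of $(\zeta,W,z)$.

## 7 Properties of the prior distribution

First, the mass of the ellipse is bounded below uniformly in $\varepsilon$.

**Proposition 1** $\mathbf P(B)\ge\delta$.

*Proof* For $j\le n_*$ we have $a_j=\mu^2(1-\gamma_j)^2$ and $1-\gamma_j\le1-c_j$. Hence, by (9),
$$
\mathbf E\sum_{j=1}^{n_*}a_j\zeta_j^2
=\varepsilon^2\mu^2\sum_{j=1}^{n_*}\frac{c_j(1-\gamma_j)^2}{1-c_j}
\le\varepsilon^2\mu^2\sum_{j=1}^{n_*}c_j(1-\gamma_j)=(1-\delta)\mathbf r.
$$
Markov's inequality gives $\mathbf P(B^c)\le1-\delta$. □

Second, the loss of every estimator has a small Laplace transform.

**Proposition 2** *Let $\widetilde S\in\Xi_\varepsilon$ and $L=\varepsilon^{-2}\|\widetilde S-S_\zeta\|^2$. For every $\lambda>0$,*
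$$
\mathbf E\,e^{-\lambda L}\le\exp\{-\lambda(1-\delta)d+\lambda^2d\}.
$$

*Proof* For $f\in\mathcal L_2[0,1]$ put $X(f)=(S_\zeta,f)+\varepsilon\int_0^1f\,\mathrm dW$. Let $\mathcal G$ be the $\sigma$-field generated by $z$ and all the $X(f)$. Since $y_t=X(\mathbf 1_{[0,t]})+\varepsilon z_t$, the estimator $\widetilde S$ is $\mathcal G$-measurable.

The residuals
$$
U_j=\zeta_j-c_jX(\varphi_j)=(1-c_j)\zeta_j-\varepsilon c_j\int_0^1\varphi_j\,\mathrm dW,\qquad j\le n_*,
$$
are independent centred Gaussian variables. By (12),
$$
\mathbf E\,U_j^2=(1-c_j)^2s_j+\varepsilon^2c_j^2=\varepsilon^2c_j,
\qquad
\mathbf E\,U_jX(f)=\big((1-c_j)s_j-\varepsilon^2c_j\big)(\varphi_j,f)=0.
$$
The family $(U,X)$ is jointly Gaussian and independent of $z$, so the vector $U$ is independent of $\mathcal G$. By Bessel's inequality,
$$
L\ge\sum_{j=1}^{n_*}\Big(\frac{U_j}{\varepsilon}-h_j\Big)^2,
\qquad\text{where}\quad
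h_j=\frac{(\widetilde S,\varphi_j)-c_jX(\varphi_j)}{\varepsilon}
$$
is $\mathcal G$-measurable.

For $V\sim\mathcal N(0,c)$ and $h\in\mathbb R$, completing the square and using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ gives
$$
\mathbf E\,e^{-\lambda(V-h)^2}=\frac{e^{-\lambda h^2/(1+2\lambda c)}}{\sqrt{1+2\lambda c}}
\le\frac1{\sqrt{1+2\lambda c}}\le e^{-\lambda c+\lambda^2c^2}.
$$
Applying this to each $U_j/\varepsilon$, conditionally on $\mathcal G$, we obtain
$$
\mathbf E\,e^{-\lambda L}\le\exp\Big\{-\lambda\sum_{j=1}^{n_*}c_j+\lambda^2\sum_{j=1}^{n_*}c_j^2\Big\}.
$$
Finally, $\sum c_j=(1-\delta)d$ and $\sum c_j^2\le d$. □

## 8 Proofs

### 8.1 Proof of Theorem 1

Let $\widetilde S\in\Xi_\varepsilon$ and put $M=\varepsilon^{-2}\sup_{S\in\Theta}\mathcal R(\widetilde S,S)$. We may assume that $M<\infty$. Since $\zeta$ is independent of the noise, $\mathbf E(L\mid\zeta)=\varepsilon^{-2}\mathcal R(\widetilde S,S_\zeta)$, and therefore $\mathbf E(L\mid B)\le M$. Proposition 1, Jensen's inequality and Proposition 2 give
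$$
\delta\,e^{-\lambda M}\ \le\ \mathbf P(B)\,\mathbf E\big(e^{-\lambda L}\mid B\big)\ \le\ \mathbf E\,e^{-\lambda L}\ \le\ e^{-\lambda(1-\delta)d+\lambda^2d}.
$$
Taking logarithms,
$$
\frac Md\ge1-\delta-\lambda-\frac{|\ln\delta|}{\lambda d}.
$$
The choice $\lambda=\sqrt{|\ln\delta|/d}$ proves (10). Since $d_\varepsilon\to\infty$, letting first $\varepsilon\to0$ and then $\delta\to0$ proves (11). □

### 8.2 Proof of Theorem 2

This is the classical computation. The variable $\widehat\theta_j$ has mean $\theta_j$ and variance $\varepsilon^2\sigma_\varepsilon^2$, and $(1-\gamma_j)^2\le a_j/\mu^2$ for every $j$. Thus, for $S\in\Theta$,
$$
\mathcal R(\widehat S,S)=\sum_{j\ge1}(1-\gamma_j)^2\theta_j^2+\varepsilon^2\sigma_\varepsilon^2\sum_{j\ge1}\gamma_j^2
\le\frac{\mathbf r}{\mu^2}+\varepsilon^2\sigma_\varepsilon^2\sum_{j\ge1}\gamma_j^2.
$$
By (9), the right-hand side equals $\varepsilon^2\sum_j\big(\gamma_j(1-\gamma_j)+\sigma_\varepsilon^2\gamma_j^2\big)$. As $\sigma_\varepsilon^2\ge1$, this is at most $\sigma_\varepsilon^2\varepsilon^2d$. □

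### 8.3 Proof of Theorem 4

By Theorem 3, $\mathcal R^*_\varepsilon\sim\varepsilon^2d$, so it suffices to evaluate $d$. We use that $\mu\to\infty$, as shown in the proof of Lemma 1.

(i) Write $\mu^2=\mathbf a_*x^\alpha$, so that $\gamma_j=(1-(j/x)^{\alpha/2})_+$. Convergence of Riemann sums gives
$$
d\sim\frac{\alpha x}{\alpha+2}\qquad\text{and}\qquad\sum_j\gamma_j(1-\gamma_j)\sim\frac{\alpha x}{(\alpha+1)(\alpha+2)}.
$$
By (9), $x^{\alpha+1}\sim\varepsilon^{-2}\mathbf r(\alpha+1)(\alpha+2)/(\mathbf a_*\alpha)$. Substituting this into the first relation gives the stated limit.

(ii) Let $K(x)$ be the number of indices $j$ with $\sqrt{a_j}\le x$. Then $K(x)\sim(\kappa^{-1}\ln x)^{1/\alpha}$ as $x\to\infty$. For every $0<b<1$,
$$
(1-b)K(b\mu)\le d\le K(\mu),
$$
and hence $d\sim(\kappa^{-1}\ln\mu)^{1/\alpha}$. Put $m=K(\mu/2)$. Bounding the sum $F(\mu)$ below by its $m$th term, we get for small $\varepsilon$
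$$
\tfrac12\,\mu\,e^{\kappa m^\alpha}\le F(\mu)=\varepsilon^{-2}\mathbf r\le\mu^2K(\mu).
$$
The logarithms of both outer terms are equivalent to $2\ln\mu$. Therefore $\ln\mu\sim|\ln\varepsilon|$, which gives the limit. □

## 9 Conclusion

The sharp lower bound rests on two properties of one Gaussian prior. It gives the ellipse mass at least $\delta$, and under it the loss of every estimator has an exponentially small lower tail. Restricting to the ellipse then costs at most $2\varepsilon^2\sqrt{d\,|\ln\delta|}$, against a main term of order $\varepsilon^2d$. Since $d\to\infty$ under $\mathbf A_1)$, no further condition on the coefficients is needed.

## Appendix: Auxiliary results

### Proof of Lemma 1

Since $a_j\to\infty$, the sum defining $F$ has only finitely many nonzero terms on each bounded interval. So $F$ is finite and continuous. It vanishes up to the smallest positive $\sqrt{a_j}$ and increases strictly to infinity afterwards. Hence (6) has exactly one solution, and $\mu\to\infty$ as $\varepsilon\to0$. It follows that $\gamma_j\to1$ for each fixed $j$, and so $d_\varepsilon\to\infty$.

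For $j\le n_*$ we have $\sqrt{a_j}\,(\mu-\sqrt{a_j})=\mu^2\gamma_j(1-\gamma_j)$, and the other terms of $F(\mu)$ vanish. This gives the identity in (9). □
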